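\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\ep{\varepsilon}
\def\sumn{\sum_{i=1}^n}
\def\cR{\mathcal{R}}
\def\F{\mathbb{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{The Monte Carlo limits of bootstrapping the Student $t$-statistic with data-independent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X,X_1,X_2,\ldots$ be non-degenerate i.i.d.\ random variables. Let $B$ bootstrapped $t$-statistics be computed from $X_1,\ldots,X_n$ with $B$ vectors of weights that are independent of the data but may depend on each other in any way. We ask how far this dependence can reduce the mean integrated squared Monte Carlo error of the resulting distribution function. By \emph{conditioning on the weights} we prove a lower bound of order $1/B$ when $B=o(n^{j+1})$ and $E|X|^{4j+4}<\infty$. It needs a regularity condition on the weights, which Efron's weights satisfy if the re-sample size $m_n$ is at least of order $n$. For these weights, the efficiency relative to independent re-sampling is asymptotically at most
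$$4^{2j+1}\Big/\binom{4j+2}{2j+1}=2,\ \frac{16}{5},\ \frac{256}{63},\ \ldots\qquad (j=0,1,2,\ldots).$$
By \emph{conditioning on the sample} we show that, when also $B/n^j\to\infty$, this is the exact optimum for every $j$ if $m_n/n\to\infty$, and for $j=0,1$ if $m_n=n$. For $m_n=n$ and $j\ge2$ it is sharp within a factor $\sqrt2$. If $X$ has all moments, unbounded efficiency requires more than polynomially many re-samples. We also obtain a lower bound for the error of bootstrapped critical values, and the maximal sum of distances of $B$ points on the unit sphere of $\mathbb{R}^d$, up to $o(B)$, whenever $d^j=o(B)$ and $B=o(d^{j+1})$.
\end{abstract}

\noindent Keywords: Balanced Re-sampling, Monte Carlo Efficiency, Orthogonal Arrays, Weighted Bootstrap.

\section{Introduction to the problem and the approach}\label{s1}

The purpose of this paper is to determine how much can be gained by choosing the $B$ sets of weights of a bootstrap simulation jointly rather than independently. We work in the setting of Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN}.

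Let $X,X_1,X_2,\ldots$ be i.i.d.\ with $0<\var X<\infty$, and let $\bar X_n$ and $S_n^2=n^{-1}\sum_i(X_i-\bar X_n)^2$ be the sample mean and variance. For non-negative weights $v=(v_1,\ldots,v_n)$ with $m=\sum_i v_i>0$, put
$$\bar X^*=\sumn\frac{v_i}{m}X_i,\qquad S^{*2}=\sumn\frac{v_i}{m}(X_i-\bar X^*)^2,\qquad V^2=\sumn\Big(\frac{v_i}{m}-\frac1n\Big)^2 .$$
The three bootstrapped $t$-statistics of \cite{CMN} are
$$T^*=\frac{\bar X^*-\bar X_n}{S_nV},\qquad T^{**}=\frac{\bar X^*-\bar X_n}{S^*/\sqrt m},\qquad T^{**}_{S_n}=\frac{\bar X^*-\bar X_n}{S_n/\sqrt m},$$
where a ratio with vanishing denominator is read as $0$. Our results hold for each of the three. We fix one and call it $T(v)$. It has the form
\begin{equation}\label{form}
T(v)=\frac{\sum_i a_iX_i}{\big\{\sum_i p_iX_i^2-(\sum_i p_iX_i)^2\big\}^{1/2}},\qquad \sumn a_i=0,\quad \sumn p_i=1 .
\end{equation}
Here $a_i=(v_i/m-1/n)/V$ for $T^*$, and $a_i=\sqrt m\,(v_i/m-1/n)$ otherwise. Also $p_i=v_i/m$ for $T^{**}$, and $p_i=1/n$ otherwise.

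A \emph{design} is any collection of $B=B_n$ weight vectors $v(1),\ldots,v(B)$, random or not, that is independent of the data. It is an \emph{Efron design} if each $v(b)$ is multinomial$(m_n;1/n,\ldots,1/n)$, the joint law being arbitrary. A design produces a distribution function and critical values,
$$\hat H_B(t)=\frac1B\sum_{b=1}^B I\big(T(v(b))\le t\big),\qquad C^{(B)}_\alpha=\inf\{t:\hat H_B(t)\ge\alpha\}.$$

Theorems 4.1 and 4.2 of \cite{CMN} assert that, for independent sets of weights, $C_\alpha^{(B)}$ tends in probability to the normal quantile $z_\alpha$. No rate is given. A distinctive step there (Lemma 5.4 of \cite{CMN}) is to hold the weights fixed, so that the correlation of two replicates becomes, to first order, the inner product
$$\rho_{bb'}=\sumn a_i(b)a_i(b').$$
From this point of view a simulation is a set of $B$ points near a sphere. Independent points need not be the best choice, and one may ask how much better a good configuration can do.

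To measure this, call $H_n(t)=H_n(t;X_1,\ldots,X_n)$ a \emph{target} if it is a distribution function in $t$ and a symmetric measurable function of the data. Examples are the normal distribution function $\Phi$, the true distribution function of the Student pivot, and Efron's ideal ($B=\infty$) bootstrap distribution function. Fix a bounded lower semicontinuous function $\omega\ge0$ that is not identically zero, such as $\omega\equiv1$ or the indicator of an open interval. The risk of a design, given its weights, is
\begin{equation}\label{risk}
\cR_n=E_{X|v}\int_{-\sqrt n}^{\sqrt n}\big(\hat H_B(t)-H_n(t)\big)^2\omega(t)\,dt .
\end{equation}
The range of integration contains all values of $T^*$. It is restricted because $T^{**}$ need not be integrable.

\begin{remark}
As in \cite{CMN}, the weights do not use the data. This is the case for balanced and quasi-random re-sampling. It excludes importance re-sampling \cite{Johns}, and antithetic re-sampling based on the ordered sample \cite{Hall89}.
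\end{remark}

In Section \ref{s2} we bound $\cR_n$ from below. In Section \ref{s3} we construct Efron designs that meet the bound if $m_n/n\to\infty$ or $B=o(n^2)$, provided $B$ lies strictly between consecutive integer powers of $n$ in order of magnitude. In these cases the best efficiency is a step function of the order of $B$. Section \ref{s4} treats critical values, and Section \ref{s5} contains the proofs.

\medskip\noindent\textbf{Notations.} The subscripts $X$ and $v$ on $P$ and $E$ refer to the data and the weights, and $X|v$ and $v|X$ to the two ways of conditioning. The variable $Z$ is standard normal with density $\phi$, and $h_0,h_1,\ldots$ are the Hermite polynomials orthonormal for $\phi$. Throughout, $j\ge0$ is a fixed integer, limits are taken as $n\to\infty$, and $C$ denotes constants that do not depend on $n$.

\section{Lower bound via conditioning on the weights}\label{s2}

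We first define the constant in the bound. For $k\ge1$ put
$$c_k(t)=E\{I(Z\le t)h_k(Z)\}=-\frac{\phi(t)h_{k-1}(t)}{\sqrt k},\qquad \beta_k=\int c_k^2\,\omega\,dt>0 .$$
By Parseval's identity, $\sum_{k\ge1}\beta_k=\int\Phi(1-\Phi)\,\omega\,dt<\infty$. Let
\begin{equation}\label{Lambda}
\Lambda_j=\inf\ \frac1N\sum_{l,l'=1}^N\ \sum_{k\ge2j+2}\beta_k\langle u_l,u_{l'}\rangle^k ,
\end{equation}
where the infimum is over all $N\ge1$ and all unit vectors $u_1,\ldots,u_N$ in a Euclidean space of any dimension. The sum $\sum_{l,l'}\langle u_l,u_{l'}\rangle^k=\|\sum_l u_l^{\otimes k}\|^2$ is non-negative, and it is at least $N$ for even $k$. Therefore
$$0<\sum_{k\ge 2j+2,\ k\ \mathrm{even}}\beta_k\ \le\ \Lambda_j\ \le\sum_{k\ge2j+2}\beta_k .$$

For $\omega\equiv1$, Plancherel's theorem gives
$$\beta_k=\frac{\Gamma(k-1/2)}{2\pi\,k!}=\frac{\tau_{k-1}-\tau_k}{\sqrt\pi},\qquad\text{where }\ \tau_r=\binom{2r}{r}4^{-r}.$$
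These $\beta_k$ decrease, so every inner series in (\ref{Lambda}) is non-negative. Keeping only the terms with $l=l'$ shows that $N=1$ is optimal. Thus
\begin{equation}\label{explicit}
\sum_{k>r}\beta_k=\frac{\tau_r}{\sqrt\pi},\qquad \Lambda_j=\frac{\tau_{2j+1}}{\sqrt\pi}\qquad(\omega\equiv1).
\end{equation}

We call a sequence of designs \emph{regular} if the coefficients in (\ref{form}) satisfy
\begin{equation}\label{reg}
\max_{b\le B}\Big|\sumn a_i^2(b)-1\Big|=o_{P_v}(1),\qquad \max_{b\le B}\ n\sumn\big(a_i^4(b)+p_i^2(b)\big)=O_{P_v}(1).
\end{equation}
The first condition fixes the scale. The second is a quantitative form of the maximal negligibility condition of \cite{CMN}. Neither restricts the inner products of different weight vectors.

\begin{theorem}\label{lower}
Let $E|X|^{4j+4}<\infty$ and $B=o(n^{j+1})$. Then, for every regular sequence of designs, every sequence of targets and every $\ep>0$,
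$$P_v\big(B\,\cR_n<\Lambda_j-\ep\big)\longrightarrow0 .$$
In particular, $\liminf B\,E_v\cR_n\ge\Lambda_j$.
\end{theorem}

\begin{corollary}\label{efron}
If $\inf_n m_n/n>0$ and $B$ is bounded by a power of $n$, then every sequence of Efron designs is regular. Thus Theorem \ref{lower} applies to these designs, whatever the dependence between the re-samples.
\end{corollary}

The theorem needs no smoothness of the law of $X$. Some condition on the weights is needed. For instance, the $n$ leave-one-out vectors make $\hat H_B$ symmetric in the data, so that it is its own target.

\begin{remark}
Under moment and Cram\'er conditions, the ideal bootstrap-$t$ with $m_n=n$ estimates the true distribution function with error $O_P(1/n)$; see Hall \cite{Hall92}. Take $j=1$ and $EX^8<\infty$ in Theorem \ref{lower}. It follows that no regular design with $B=o(n^2)$ has this accuracy in the sense that $E_v\cR_n=O(n^{-2})$.
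\end{remark}

\begin{remark}
Bounding a sum of even powers of inner products by its diagonal is an old device, close to that of Welch \cite{Welch}. Bilyk and Brauchart \cite{BB} use such power sums to bound the spherical cap discrepancy. The difficulty here is that the data are not normal and the statistic is not linear, while all errors must be $o(1/B)$. This can be far smaller than the error of the normal approximation. Lemma \ref{key} overcomes the difficulty by an error bound that shrinks with $\rho_{bb'}$.
\end{remark}

\section{Optimal designs via conditioning on the sample}\label{s3}

Several ways of designing bootstrap simulations have been proposed. Davison, Hinkley and Schechtman \cite{DHS} introduced balanced re-sampling. Graham, Hinkley, John and Shi \cite{GHJS} extended it to second-order balance, and Do and Hall \cite{DoHall} studied quasi-random re-sampling. Hall \cite{Hall90} showed that balancing lowers the asymptotic variance of $\sqrt B\,\hat H_B(t)$ from $\Phi(t)(1-\Phi(t))$ to $\Phi(t)(1-\Phi(t))-\phi^2(t)$. In our notation it removes $\beta_1$, which for $\omega\equiv1$ means efficiency $2$. These works analyse particular schemes. We know of no earlier determination of the optimum over all of them.

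In this section $\inf_n m_n/n>0$, and the target is Efron's ideal bootstrap distribution function
$$H_n(t)=P_{v|X}\big(T(v(1))\le t\big).$$
Let $\cR_n^{\rm ind}$ be the value of $E_v\cR_n$ for independent re-samples, and let $\cR_n^{\rm opt}$ be its infimum over all Efron designs.

\begin{theorem}\label{upper}
Let $EX^4<\infty$, $\inf_n m_n/n>0$ and $B/n^j\to\infty$. Then $B\cR_n^{\rm ind}\to\sum_{k\ge1}\beta_k$, while $\limsup B\cR_n^{\rm opt}$ is at most
\begin{itemize}
\item[(a)] $\Lambda_j$, if $m_n/n\to\infty$;
\item[(b)] $\sum_{k\ge2j+2}\beta_k$, if $j\le1$;
\item[(c)] $\sum_{k\ge j+2}\beta_k$, in all cases.
\end{itemize}
Each bound is achieved, to within any given $\ep>0$, by designs that do not depend on the law of $X$.
\end{theorem}

Combining the two approaches to conditioning gives our main conclusion.

\begin{corollary}\label{stair}
Let $E|X|^{4j+4}<\infty$, $\inf_n m_n/n>0$, $n^j=o(B)$ and $B=o(n^{j+1})$.
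\begin{itemize}
\item[(a)] If $m_n/n\to\infty$, then $B\cR_n^{\rm opt}\to\Lambda_j$.
\item[(b)] If $\omega\equiv1$, and either $m_n/n\to\infty$ or $j\le1$, then
$$\frac{\cR_n^{\rm ind}}{\cR_n^{\rm opt}}\longrightarrow\frac1{\tau_{2j+1}}=4^{2j+1}\Big/\binom{4j+2}{2j+1}.$$
\item[(c)] If $\omega\equiv1$, all limit points of this ratio lie in $[1/\tau_{j+1},1/\tau_{2j+1}]$. The two end points differ by a factor less than $\sqrt2$.
\end{itemize}
\end{corollary}

The regime $m_n/n\to\infty$ is the one in which Corollary 2.1(b) and Theorem 3.1 of \cite{CMN} treat $T^{**}$. For the ordinary bootstrap, $m_n=n$, the efficiency $2$ of balanced re-sampling cannot be exceeded when $B=o(n)$. When $n=o(B)$ and $B=o(n^2)$ it can be raised to $16/5$, and no further.

\begin{corollary}\label{super}
Let $X$ have moments of all orders and let $\inf_n m_n/n>0$. Then $\cR_n^{\rm opt}=o(1/B)$ if and only if $\log B/\log n\to\infty$.
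\end{corollary}

\begin{remark}
We do not determine the exact constant when $m_n=n$ and $j\ge2$, or when $B$ is of the exact order $n^j$. In the first case the weights remain skewed, so they cannot be approximated by the sums of random signs used for Theorem \ref{upper}(a).
\end{remark}

The constructions use randomized orthogonal arrays, whose variance theory is due to Owen \cite{Owen}. Kuperberg \cite{Kup} and Victoir \cite{Vic} used binary BCH codes to thin cubature formulas, and \cite{Kup} reaches degree $2j+1$ with $O(n^j)$ points by exploiting sums of signs. We borrow this idea. The extended BCH arrays used there are antipodal, however. They remove all odd degrees at the price of doubling the surviving even ones, which for $\omega\equiv1$ does not give $\Lambda_j$. We remove degree $2j+1$ at a negligible price instead, using the pseudo-random Cayley graphs without short odd cycles of Alon \cite{Alon} and Alon and Kahale \cite{AK}.

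For normal data, the same arguments answer a geometric question. Let $I_d$ be the mean distance between two independent uniform points on the unit sphere of $\mathbb{R}^d$.

\begin{corollary}\label{sphere}
If $d\to\infty$, $d^j=o(B)$ and $B=o(d^{j+1})$, then the maximum over unit vectors $u_1,\ldots,u_B\in\mathbb{R}^d$ satisfies
$$\max\sum_{b,b'=1}^B\|u_b-u_{b'}\|=I_dB^2-\big(\sqrt2\,\tau_{2j+1}+o(1)\big)B .$$
\end{corollary}

The case $j=0$ is the regular simplex. Barg, Boyvalenkov and Stoyanova \cite{BBS} studied the range $B=O(d^2)$ by means of the universal energy bounds of \cite{BDHSS}. Their computation for Sidelnikov codes gives the case $j=1$ along a sequence with $B\sim d^{4/3}$. We know of no earlier matching configurations for $j\ge2$.

\section{Accuracy of bootstrapped critical values}\label{s4}

We return to Theorem 4.1 of \cite{CMN}. For regular designs and polynomial $B$, the convergence asserted there cannot be faster than $B^{-1/2}$ in mean square over any interval of levels, provided $X$ has enough moments.

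\begin{theorem}\label{quant}
Assume the conditions of Theorem \ref{lower}. Let $H_n$ be non-random distribution functions with densities that converge to $\phi$ uniformly on compact sets. Then, for $0<\alpha_1<\alpha_2<1$,
$$\liminf\ B\,E\int_{\alpha_1}^{\alpha_2}\big(H_n(C_\alpha^{(B)})-\alpha\big)^2d\alpha>0 .$$
In particular, $\liminf B\,E\int_{\alpha_1}^{\alpha_2}(C^{(B)}_\alpha-z_\alpha)^2d\alpha>0$.
\end{theorem}

One may take $H_n$ to be the distribution function of the Student pivot whenever its density converges in this way. The theorem concerns the end points of bootstrapped $t$-intervals. It does not bound their coverage error, in which Monte Carlo errors of opposite signs can cancel (cf.\ Hall \cite{Hall86}).

\section{Proofs}\label{s5}

The statistics are invariant under changes of location and scale, so we assume $EX=0$ and $EX^2=1$. Put $K=2j+2$. We write $e_k(z)$ for the $k$-th elementary symmetric polynomial of a finite family $z=(z_i)$ of real numbers, with $e_0=1$.

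\begin{lemma}\label{sym}
If $s=\sum z_i$ and $\sum z_i^2\le\delta^2$, then, for $k\ge1$,
$$|k!\,e_k(z)-s^k|\le C_k\,\delta(|s|+\delta)^{k-1},\qquad |e_k(z)|\le C_k(|s|+\delta)^k .$$
\end{lemma}

\subsection*{Proof of Lemma \ref{sym}}
By Newton's identities, $k!\,e_k-s^k$ is a linear combination of products of power sums, with coefficients depending only on $k$. Each product has total degree $k$ and contains a power sum of degree at least $2$. A power sum of degree $r\ge2$ is at most $\delta^r$ in absolute value. $\square$

\subsection*{Proof of Theorem \ref{lower}}
Fix $D<\infty$ and a sequence $\ep_n\to0$. We prove $\liminf B\cR_n\ge\Lambda_j$ for every sequence of targets and of non-random weights such that
\begin{equation}\label{det}
\Big|\sumn a_i^2(b)-1\Big|\le\ep_n,\qquad \sumn\big(a_i^4(b)+p_i^2(b)\big)\le \frac Dn\qquad(b\le B).
\end{equation}
The bound is then uniform over such weights. This suffices, since by (\ref{reg}) one can choose $D$ and $\ep_n$ so that (\ref{det}) holds, for all large $n$, with probability as close to $1$ as desired.

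Put $\delta=n^{-1/2}$, $T_b=T(v(b))$ and
$$Q_k(b)=\sqrt{k!}\ e_k\big(a_1(b)X_1,\ldots,a_n(b)X_n\big),\qquad r_k(\rho)=\delta(|\rho|+\delta)^{k-1}.$$
Polynomials $Q_k$ of different degrees are orthogonal. Since $\sum_i a_i^2(b)a_i^2(b')\le D\delta^2$, Lemma \ref{sym} gives
\begin{equation}\label{QQ}
EQ_k(b)Q_k(b')=k!\,e_k\big((a_i(b)a_i(b'))_i\big)=\rho_{bb'}^k+O\big(r_k(\rho_{bb'})\big).
\end{equation}

\begin{lemma}\label{key}
Fix $k\ge1$ and $\psi\in C_c^\infty(\mathbb{R})$, and put $\varphi(y)=\int_y^\infty\psi(t)\,dt$. There are random variables $\varphi_b$ such that, uniformly in $b$ and $b'$,
\begin{align}
E(\varphi(T_b)-\varphi_b)^2&\le C\delta^K,\label{k1}\\
E\varphi_bQ_k(b')&=\rho_{bb'}^k\Big(\int c_k\psi\,dt+o(1)\Big)+O\big(r_k(\rho_{bb'})\big).\label{k2}
\end{align}
\end{lemma}

\subsection*{Proof of Lemma \ref{key}}
Write $a=a(b)$, $p=p(b)$, $a'=a(b')$ and $\rho=\rho_{bb'}$. Let
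$$Y_i=\big(a_iX_i,\ p_iX_i,\ p_i(X_i^2-1)\big),\qquad Y=\sumn Y_i .$$
Choose a smooth $\sigma:\mathbb{R}^2\to[1/2,2]$ that equals $1$ outside a compact set and satisfies $\sigma(y_2,y_3)=(1+y_3-y_2^2)^{-1/2}$ on $[-1/4,1/4]^2$. Put
$$g(y)=\varphi\big(y_1\sigma(y_2,y_3)\big),\qquad \varphi_b=g(Y).$$
As $\varphi'$ has compact support, $g$ and all its derivatives are bounded. We have $\varphi_b=\varphi(T_b)$ unless one of the last two coordinates of $Y$ exceeds $1/4$ in absolute value. By the Marcinkiewicz--Zygmund inequality and $E|X|^{2K}<\infty$, this has probability at most $C(\sum p_i^2)^{K/2}\le C\delta^K$. This proves (\ref{k1}).

For a function $f$ on $\mathbb{R}^3$, let $\|f\|_{(r)}$ be the largest supremum norm of its partial derivatives of orders $0,\ldots,r$. On functions for which all these norms are finite, define
$$\mathsf A_if(y)=Ef(y+Y_i),\qquad \mathsf M_if(y)=EX_if(y+Y_i),\qquad \mathsf R_i=\mathsf M_i-a_i\partial_1\mathsf A_i .$$
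These operators commute with each other and with differentiation, and $\mathsf A_i$ does not increase any of the norms. Taylor's formula gives
$$|f(y+Y_i)-f(y)-a_iX_i\partial_1f(y)|\le C(a_i^2+p_i)(1+X_i^2)\|f\|_{(2)} .$$
Multiplying by $X_i$ inside the absolute value and taking expectations yields
$$|\mathsf M_if-a_i\partial_1f|\le C(a_i^2+p_i)\|f\|_{(2)}.$$
Also $|\partial_1\mathsf A_if-\partial_1f|\le C(|a_i|+p_i)\|f\|_{(2)}$. Applying both bounds to the derivatives of $f$, we obtain
\begin{equation}\label{R}
\|\mathsf R_if\|_{(r)}\le C(a_i^2+p_i)\|f\|_{(r+2)} .
\end{equation}

By independence, and then by substituting $\mathsf M_i=a_i\partial_1\mathsf A_i+\mathsf R_i$,
\begin{align*}
\frac{E\varphi_bQ_k(b')}{\sqrt{k!}}
&=\sum_{|S|=k}\Big(\prod_{i\in S}a_i'\mathsf M_i\prod_{i\notin S}\mathsf A_i\Big)g(0)\\
&=\sum_{|S|\le k}e_{k-|S|}\big((a_ia_i')_{i\notin S}\big)\Big(\prod_{i\in S}a_i'\mathsf R_i\prod_{i\notin S}\mathsf A_i\Big)\partial_1^{\,k-|S|}g(0).
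\end{align*}
By (\ref{det}) and the Cauchy--Schwarz inequality,
$$\sumn|a_i'|(a_i^2+p_i)\le C\delta,\qquad \max_i|a_ia_i'|\le C\delta .$$
Hence, by (\ref{R}) and Lemma \ref{sym}, the terms with $|S|=s\ge1$ in the last sum total at most $C\delta^s(|\rho|+\delta)^{k-s}\le Cr_k(\rho)$ in absolute value. The term with $S=\emptyset$ equals
$$\big\{\rho^k/k!+O(r_k(\rho))\big\}\,E\partial_1^kg(Y).$$
Along any sequence of indices $b$, the vector $Y$ converges in distribution to $(Z,0,0)$, by Lyapunov's theorem and Chebyshev's inequality. Thus, uniformly in $b$,
$$E\partial_1^kg(Y)\longrightarrow E\varphi^{(k)}(Z)=\sqrt{k!}\,E\varphi(Z)h_k(Z)=\sqrt{k!}\int c_k\psi\,dt .$$
This proves (\ref{k2}). $\square$

\medskip
We continue the proof of Theorem \ref{lower}. Put
$$J_k=\frac1{B^2}\sum_{b,b'}\rho_{bb'}^k,\qquad \bar Q_k=\frac1B\sum_bQ_k(b).$$
Since $K$ is even, the diagonal terms give $J_K\ge(1+o(1))/B$. The assumption $B=o(n^{K/2})$ therefore implies
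\begin{equation}\label{small}
\delta^K=o(J_K).
\end{equation}
Fix $k\ge K$. The $\rho_{bb'}$ are bounded, so $B^{-2}\sum|\rho_{bb'}|^k\le CJ_K$. By the inequalities of H\"older and Minkowski, and (\ref{small}),
$$\frac1{B^2}\sum_{b,b'}r_k(\rho_{bb'})\le C\delta\big(J_K^{1/K}+\delta\big)^{K-1}=o(J_K).$$
Averaging (\ref{QQ}) over $b$ and $b'$ gives
\begin{equation}\label{a1}
E\bar Q_k^2=J_k+o(J_K)=O(J_K).
\end{equation}

Let $\psi$ and $\varphi$ be as in Lemma \ref{key}, so that $\int\hat H_B\psi\,dt=B^{-1}\sum_b\varphi(T_b)$. By (\ref{k1}) and (\ref{a1}), replacing each $\varphi(T_b)$ by $\varphi_b$ changes $E\bar Q_k\int\hat H_B\psi\,dt$ by $O(\delta^{K/2}J_K^{1/2})=o(J_K)$. Averaging (\ref{k2}) then gives
\begin{equation}\label{a2}
E\,\bar Q_k\int\hat H_B\psi\,dt=J_k\int c_k\psi\,dt+o(J_K).
\end{equation}

The variable $\int H_n\psi\,dt$ is bounded and symmetric in the data. Its inner product with each of the $\binom nk$ orthonormal variables $\prod_{i\in S}X_i$, $|S|=k$, is therefore the same number $\theta$. Bessel's inequality gives $\theta=O(\delta^k)$. Since $\sum_ia_i(b)=0$, Lemma \ref{sym} gives $e_k(a(b))=O(1)$. Consequently
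\begin{equation}\label{a3}
E\,\bar Q_k\int H_n\psi\,dt=O(\delta^k)=o(J_K).
\end{equation}

Now fix $0<\eta<\beta_K/3$ and choose $K'\ge K$ with $\sum_{k>K'}\beta_k\le\eta$. The set $\Omega=\{\omega>0\}$ is open and $1/\omega$ is locally bounded on it. So $C_c^\infty(\Omega)$ is dense in $L^2(\Omega,dt/\omega)$, and there are $\psi_K,\ldots,\psi_{K'}\in C_c^\infty(\Omega)$ such that
$$\eta_k:=\int_\Omega(c_k-\psi_k/\omega)^2\omega\,dt\qquad\text{satisfy}\qquad\sum_{k=K}^{K'}\eta_k\le\eta .$$
For large $n$ their supports lie in $[-\sqrt n,\sqrt n\,]$. With $\Delta=\hat H_B-H_n$ we have, on $\Omega$,
$$\omega\Delta^2\ge2\Delta\sum_{k=K}^{K'}\psi_k\bar Q_k-\frac1\omega\Big(\sum_{k=K}^{K'}\psi_k\bar Q_k\Big)^2 .$$
Integrate and take expectations. Orthogonality and (\ref{a1})--(\ref{a3}) give
\begin{align*}
\cR_n&\ge\sum_{k=K}^{K'}J_k\Big(2\int c_k\psi_k\,dt-\int_\Omega\frac{\psi_k^2}{\omega}\,dt\Big)-o(J_K)\\
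&=\sum_{k=K}^{K'}(\beta_k-\eta_k)J_k-o(J_K).
\end{align*}

Define $J_k^0$ like $J_k$, but from the unit vectors $a(b)/\|a(b)\|$. Then $0\le J_k^0\le J_K^0$ for all $k\ge K$. By (\ref{det}), $J_k=J_k^0+o(J_K^0)$ for each fixed $k\ge K$. Hence, for large $n$,
$$\cR_n\ge\sum_{k\ge K}\beta_kJ_k^0-3\eta J_K^0\ge\Big(1-\frac{3\eta}{\beta_K}\Big)\sum_{k\ge K}\beta_kJ_k^0\ge\Big(1-\frac{3\eta}{\beta_K}\Big)\frac{\Lambda_j}{B}.$$
Letting $\eta\to0$ completes the proof. $\square$

\subsection*{Proof of Corollary \ref{efron}}
Let $w$ be multinomial$(m;1/n,\ldots,1/n)$, with $m=m_n$. Put $\lambda=m/n$ and $\tilde w_i=(w_i-\lambda)/\sqrt\lambda$. The law of $w$ is that of i.i.d.\ Poisson$(\lambda)$ variables $\Pi_i$ conditioned to have sum $m$. If $|S|\le\lceil n/2\rceil$ and $n\ge2$, the density of $(w_i)_{i\in S}$ with respect to $(\Pi_i)_{i\in S}$ is therefore at most
$$\frac{\max_rP(\sum_{i\notin S}\Pi_i=r)}{P(\sum_{i\le n}\Pi_i=m)}\le C,$$
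by Stirling's formula. As $\lambda$ is bounded away from $0$, each moment $\mu_r$ of $(\Pi_i-\lambda)/\sqrt\lambda$ is bounded in $n$. Apply the Marcinkiewicz--Zygmund inequality to each half of the indices. For all $\ep,A>0$ this gives
\begin{equation}\label{conc}
P\Big(\Big|\frac1n\sumn\tilde w_i^{\,r}-\mu_r\Big|>\ep\Big)=O(n^{-A}),\qquad r=2,4,
\end{equation}
where $\mu_2=1$. In (\ref{form}), the vector $a$ is $\tilde w/\|\tilde w\|$ or $\tilde w/\sqrt n$, and $n\sum p_i^2$ is $1$ or $1+\|\tilde w\|^2/(n\lambda)$. A union bound over $b$ now proves (\ref{reg}). $\square$

\subsection*{Proof of Theorem \ref{upper}}
We begin with two lemmas on arrays. Let $q$ be a prime and let $G$ be a finite vector space over $\F_q$, with a dot product $\langle\cdot,\cdot\rangle$ in some basis. An \emph{array} is a family of random elements $g_1,\ldots,g_L$ of $G$. For non-zero $\chi\in\F_q^L$, let $|\chi|$ be the number of its non-zero coordinates, and put
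\begin{equation}\label{gain}
\gamma(\chi)=|G|\,P\Big(\sum_i\chi_ig_i=0\Big)=\sum_{y\in G}E\prod_{i}\exp\Big(\frac{2\pi\mathrm{i}}{q}\chi_i\langle y,g_i\rangle\Big).
\end{equation}
We say that the array has \emph{strength $(r,\eta)$} if $\gamma(\chi)\le\eta$ for $1\le|\chi|\le r$, and $\gamma(\chi)\le1+\eta$ for $|\chi|>r$. A function on $\F_q^L$ has \emph{degree at most $r$} if it is a sum of functions of at most $r$ coordinates each.

\begin{lemma}\label{variance}
Let the array have strength $(r,\eta)$. Let $U$ be uniform on $\F_q^L$, and let $\xi$ and $\xi(y)$, $y\in G$, be identically distributed random elements. Assume that all of these and the array are independent. Put $U(y)=(U_i+\langle y,g_i\rangle)_{i\le L}$. Then each $(U(y),\xi(y))$ has the law of $(U,\xi)$. For bounded real $F=F(U,\xi)$ and every real $\Psi=\Psi(U)$ of degree at most $r$,
$$\frac1{|G|}\var\sum_{y\in G}F(U(y),\xi(y))\le E(F-\Psi)^2+\eta\var F .$$
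\end{lemma}

\begin{lemma}\label{arrays}
Fix $\eta>0$. For all large $L$ there is an array of strength $(r,\eta)$ with $|G|\le C(j,q,\eta)L^j$ in each of the following cases:
\begin{itemize}
\item[(a)] $q=2$ and $r=2j+1$;
\item[(b)] $q$ is a prime larger than some $q_0(\eta)$, $j\le1$ and $r=2j+1$;
\item[(c)] $q$ is any prime and $r=j+1$.
\end{itemize}
\end{lemma}

\subsection*{Proof of Lemma \ref{variance}}
The first assertion holds because $U(y)$ is a shift of $U$ by an independent vector. Let $f(U)=E(F\,|\,U)$, with Fourier coefficients $\hat f(\chi)$. Averaging $f(U(y))$ over $y$ retains exactly the characters with $\sum\chi_ig_i=0$. Given $U$ and the array, the residuals $F(U(y),\xi(y))-f(U(y))$ are independent and centered. Hence the left side equals
$$E(F-f)^2+\sum_{\chi\ne0}\gamma(\chi)|\hat f(\chi)|^2\le E(F-f)^2+\sum_{|\chi|>r}|\hat f(\chi)|^2+\eta\var F .$$
The first two terms on the right add up to the squared $L^2$ distance from $F$ to the functions of degree at most $r$. $\square$

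\subsection*{Proof of Lemma \ref{arrays}}
(c) We use the Gilbert--Varshamov procedure with random choices. Take the smallest $G$ with $|G|\ge(1+1/\eta)(qL)^j$. Choose each $g_i$ in turn, uniformly among the vectors that are not linear combinations of at most $j$ earlier ones. The vector $0$ is always excluded. Then $\gamma(\chi)=0$ for $1\le|\chi|\le j+1$. At most $(qL)^j$ vectors are excluded at each step, so every value has conditional probability at most $(1+\eta)/|G|$. Conditioning on all the vectors before the last index in the support of $\chi$ gives $\gamma(\chi)\le1+\eta$.

For (a) and (b) we pair two independent arrays, $g_i=(g_i',g_i'')\in G'\times G''$, so that $\gamma=\gamma'\gamma''$. The $g_i''$ will be i.i.d., with a law $\mu$ that does not depend on $L$ and is invariant under multiplication by non-zero scalars. By (\ref{gain}), $\gamma''(\chi)=\sum_y\hat\mu(y)^{|\chi|}$, where $\hat\mu$ is the characteristic function of $\mu$.

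(b) The case $j=0$ is contained in (c), so let $j=1$. Take $(g_i')$ from (c), with a small $\eta'$ in place of $\eta$. Then $\gamma'=0$ for $|\chi|\le2$, and $\gamma'\le1+\eta'$ always. Let $\nu(x)=x_1^2-cx_2^2$ on $\F_q^2$, where $c$ is a non-square. This is the norm form of $\F_{q^2}$. It vanishes only at $0$ and takes each non-zero value $q+1$ times. Let $\mu$ be the law of
$$s\,(1,x_1,x_2,\nu(x))\in\F_q^4,$$
where $s\in\F_q\setminus\{0\}$ and $x\in\F_q^2$ are uniform and independent.

A line meets the graph of $\nu$ in at most two points. So three such vectors can add to $0$ only if they have the same $x$ and their scalars add to $0$. It follows that $\gamma''\le1/(q-1)$ for $|\chi|=3$.

Next, $\hat\mu(y)=(n_y/q-1)/(q-1)$, where $n_y$ is the number of zeros of $y_0+y_1x_1+y_2x_2+y_3\nu(x)$. If $y_3\ne0$, completing the square shows that $n_y=1$ for $q^2(q-1)$ vectors $y$, and that $n_y=q+1$ for the others. If $y_3=0$ and $(y_1,y_2)\ne0$, then $n_y=q$. For the remaining $q-1$ non-zero $y$ we have $n_y=0$. Hence, for $|\chi|\ge4$,
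$$\gamma''(\chi)\le1+\sum_{y\ne0}\hat\mu(y)^4\le1+\frac1q+\frac1{(q-1)^4}+\frac1{(q-1)^3}.$$
Taking $\eta'$ small and $q$ large proves (b).

(a) For $M$ a power of $2$ and $x\in\F_M$, put $\kappa_s(x)=(x,x^3,\ldots,x^{2s-1})\in\F_M^s$. We use two classical facts.
\begin{itemize}
\item[(i)] If $S\subset\F_M\setminus\{0\}$ and $1\le|S|\le2s$, then $\sum_{x\in S}\kappa_s(x)\ne0$ (the BCH bound). Otherwise, by squaring, the power sums of $S$ of orders $1,\ldots,2s$ would vanish, contradicting the Vandermonde determinant.
\item[(ii)] If $f\in\F_M[x]$ has odd degree, then $|\sum_{x\in\F_M}(-1)^{\Tr f(x)}|\le(\deg f-1)\sqrt M$, where $\Tr$ is the trace to $\F_2$ (Weil's bound, \cite[Theorem 5.38]{LN}).
\end{itemize}
Every non-trivial character of $\F_M^s$, composed with $\kappa_s$, has the form $(-1)^{\Tr f}$ with $f$ of odd degree at most $2s-1$.

\emph{The first array.} For $j=0$ let $G'=\{0\}$. Otherwise take $4L\le M<8L$, $G'=\F_M^j$ and $g_i'=\kappa_j(x_i)$, where $x_1,\ldots,x_L$ are drawn without replacement from $\F_M\setminus\{0\}$. By (i), $\gamma'=0$ for $1\le|\chi|\le2j$.

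Let $K\le k\le L$. Let $z(x)=\pm1$ be a non-trivial character composed with $\kappa_j$, so that $\sum_{x\ne0}z(x)=O(\sqrt M)$ by (ii). Condition on $x_{K+1},\ldots,x_k$. Let $S$ be the set of the other non-zero elements, and put $\Sigma=\sum_{x\in S}z(x)$. Since $|S|\ge M/2$, Lemma \ref{sym} gives
$$\Big|E\Big(\prod_{i\le K}z(x_i)\,\Big|\,x_{K+1},\ldots,x_k\Big)\Big|=\frac{|e_K((z(x))_{x\in S})|}{\binom{|S|}{K}}\le C\,\frac{(|\Sigma|+\sqrt M)^K}{M^K}.$$
We have $E\Sigma=O(\sqrt M)$. Hoeffding's inequality for sampling without replacement \cite{Hoef} gives $P(|\Sigma-E\Sigma|>t)\le2e^{-t^2/(2M)}$. Therefore $|E\prod_{i\le k}z(x_i)|\le CM^{-j-1}$, uniformly in $k$. There are fewer than $M^j$ non-trivial characters, and the $x_i$ are exchangeable. So (\ref{gain}) yields $\gamma'\le1+C/M$ for $|\chi|\ge K$.

\emph{The second array} is the construction of \cite{Alon,AK}. Take a large fixed power $M_0$ of $2$. Split the non-zero elements of $\F_{M_0}$ into $W_0$ and $W_1$ according to the value of $\Tr x^{4j+3}$. Let $\mu$ be the law of
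$$\kappa_{2j+1}(x)+\kappa_{2j+1}(x')\in G''=\F_{M_0}^{2j+1},$$
where $x\in W_0$ and $x'\in W_1$ are uniform and independent.

A sum of $2j+1$ such vectors involves at most $4j+2$ field elements, and some element of $W_0$ occurs in it an odd number of times. By (i) the sum is not $0$. Thus $\gamma''=0$ for $|\chi|=2j+1$.

On non-zero $x$, the indicators of $W_0$ and $W_1$ are $\{1\pm(-1)^{\Tr x^{4j+3}}\}/2$. By (ii), both sets have $M_0/2+O(\sqrt{M_0})$ elements, and a non-trivial character composed with $\kappa_{2j+1}$ has sum $O(\sqrt{M_0})$ over each. Hence $|\hat\mu(y)|\le C/M_0$ for $y\ne0$, with $C$ depending only on $j$. For $|\chi|\ge K$ this gives
$$\gamma''(\chi)\le1+M_0^{2j+1}(C/M_0)^{2j+2}=1+O(1/M_0).$$
Taking $M_0$ and then $L$ large proves (a). $\square$

\medskip
We continue the proof of Theorem \ref{upper}, writing $m=m_n$ and $\lambda=m/n$. Let $r=2j+1$ in cases (a) and (b), and $r=j+1$ in case (c). In case (a), fix unit vectors $u_1,\ldots,u_N$. In cases (b) and (c), let $N=1$ and $u_1=1$. Fix also $\ep,\eta\in(0,1)$.

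\medskip\noindent\emph{Step 1: Poisson weights from a finite alphabet.} We construct $q$, $L=O(n)$, and variables $\zeta_{il}$ and $\Pi_{il}$ ($i\le n$, $l\le N$). They are functions of a uniform $U\in\F_q^L$ and of auxiliary randomness $\xi$. For large $n$ they have the following properties.
\begin{itemize}
\item The vectors $(\zeta_{il},\Pi_{il})_{l\le N}$ are i.i.d.\ in $i$, and each $\Pi_{il}$ is Poisson$(\lambda)$.
\item Each $\zeta_{il}$ is a function of $U$ of degree at most $1$, and is bounded uniformly in $n$. Moreover $E\zeta_{il}=0$ and $E\zeta_{il}\zeta_{il'}=\langle u_l,u_{l'}\rangle$.
\item $E\{(\Pi_{il}-\lambda)/\sqrt\lambda-\zeta_{il}\}^2\le\ep^2$.
\end{itemize}

In case (a), repeat each coordinate of the $u_l$ many times and rescale. This preserves the inner products, so we may assume that $u_l\in\mathbb{R}^s$ has arbitrarily small coordinates. Take $q=2$ and $L=sn$, and put $\zeta_{il}=\sum_{h\le s}u_{lh}(-1)^{U_{ih}}$. By the central limit theorem and equality of second moments, $\zeta_{il}$ is within $\ep/2$ of $Z$ in the quadratic Wasserstein distance once the coordinates are small enough. Since $\lambda\to\infty$, the same holds for a standardized Poisson variable when $n$ is large. Obtain $\Pi_{il}$ from $\zeta_{il}$ by the quantile coupling, using independent auxiliary uniform variables.

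In cases (b) and (c), take $L=n$ and identify $\F_q$ with $\{0,\ldots,q-1\}$. Let $f$ be the quantile function of the standardized Poisson law, so that $\int_0^1f^4\le C$. Define $\Pi_{i1}$ by
$$(\Pi_{i1}-\lambda)/\sqrt\lambda=f\big((U_i+\xi_i)/q\big),$$
with $\xi_i$ uniform on $(0,1)$. Compare $f$ with its averages over the $q$ cells of length $1/q$. The two outer cells contribute at most $Cq^{-1/2}$ to the squared $L^2$ distance. On the other cells $f$ is monotone and $|f|\le Cq^{1/4}$, so together they contribute at most $Cq^{-1}(q^{1/4})^2=Cq^{-1/2}$. Hence, for a large fixed prime $q>q_0(\eta)$, we may take $\zeta_{i1}$ to be $E(\Pi_{i1}-\lambda\,|\,U_i)$, rescaled to have variance $1$.

\medskip\noindent\emph{Step 2: the design.} For each $l$, regard $\Pi_{il}$ as the number of balls in cell $i$. Add uniformly placed balls, or delete uniformly chosen ones, until there are exactly $m$. Include this randomness in $\xi$. The resulting counts $w^l=w^l(U,\xi)$ are multinomial$(m;1/n,\ldots,1/n)$.

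Take an array of strength $(r,\eta)$ from Lemma \ref{arrays}. A \emph{block} consists of the vectors $w^l(U(y),\xi(y))$ with $l\le N$ and $y\in G$. Its size is $B_0=N|G|=O(n^j)=o(B)$. Our design consists of $\lfloor B/B_0\rfloor$ independent blocks and fewer than $B_0$ further independent re-samples. It is an Efron design and does not depend on the law of $X$.

Fix the data and $t$, and put $F=N^{-1}\sum_lI(T(w^l)\le t)$. Then $EF=H_n(t)$ and $\var F\le H_n(t)(1-H_n(t))$. By Lemma \ref{variance}, for every $\Psi$ of degree at most $r$,
\begin{equation}\label{block}
B\,E_{v|X}\big(\hat H_B(t)-H_n(t)\big)^2\le N\,E(F-\Psi)^2+\Big(N\eta+\frac{B_0}B\Big)H_n(t)(1-H_n(t)).
\end{equation}
For $\Psi=EF$ and large $n$, the right side is at most $(2N+1)H_n(t)(1-H_n(t))$.

\medskip\noindent\emph{Step 3: Studentization and tails.} If $S_n=0$, then $\hat H_B=H_n$ is the distribution function of the point mass at $0$, and we set $x=0$. Otherwise put $x_i=(X_i-\bar X_n)/(\sqrt nS_n)$, so that $\sum x_i=0$ and $\sum x_i^2=1$. Since $EX^4<\infty$, we have $\sum x_i^4\to0$ almost surely, and
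$$E_X\sum x_i^4\le P_X(S_n^2<1/2)+4n^{-2}\sum E(X_i-\bar X_n)^4=O(1/n).$$

Suppose that $S_n>0$, and let $w$ be multinomial. Then $T(w)=W/\sqrt\Theta$, where $W=\lambda^{-1/2}\sum w_ix_i$ has mean $0$ and variance $1$ given the data. For $T^*$, $T^{**}$ and $T^{**}_{S_n}$ respectively,
$$\Theta=\frac1n\sum\tilde w_i^2,\qquad \Theta=\frac1\lambda\sum w_ix_i^2-\frac{W^2}m,\qquad\Theta=1 .$$
The variable $\lambda^{-1}\sum w_ix_i^2$ has mean $1$ and variance at most $\lambda^{-1}\sum x_i^4$. Using also (\ref{conc}) and $\sum x_i^4\ge1/n$, we get in all three cases
$$P_{v|X}(|\Theta-1|>h)\le C_h\sum x_i^4\qquad(h>0).$$
Thus $T(w)-W\to0$ in conditional probability, for almost all data. Also
$$H_n(t)(1-H_n(t))\le P_{v|X}(|T(w)|\ge|t|)\le2t^{-2}+C\sum x_i^4 .$$
For every $A>0$ it follows that
\begin{equation}\label{tail}
\limsup E_X\int_{A<|t|<\sqrt n}H_n(1-H_n)\,dt\le4/A .
\end{equation}

\medskip\noindent\emph{Step 4: the limit.} Fix a data sequence with $S_n>0$ eventually and $\sum x_i^4\to0$. Put $Z_l=\sum_ix_i\zeta_{il}$. By the Lindeberg theorem, $(Z_l)_{l\le N}$ converges in distribution to a centered Gaussian vector with covariances $\langle u_l,u_{l'}\rangle$. Its moments of every order are bounded, because the $\zeta_{il}$ are.

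Let $W^l$ be the value of $W$ at $w^l$. Given $\sum_i\Pi_{il}$, the cells of the balls added or deleted in Step 2 are i.i.d.\ uniform. Hence
$$E\Big\{\lambda^{-1/2}\sum_ix_i(w^l_i-\Pi_{il})\Big\}^2=\frac{E|\sum_i\Pi_{il}-m|}{n\lambda}\le m^{-1/2}.$$
With Step 1, this gives $\limsup E(W^l-Z_l)^2\le\ep^2$. Split according to whether $|Z_l-t|\le2\ep^{2/3}$, and use Step 3 and Chebyshev's inequality. We obtain
\begin{equation}\label{mismatch}
\limsup P\big\{I(T(w^l)\le t)\ne I(Z_l\le t)\big\}\le3\ep^{2/3}.
\end{equation}
As $\ep$ is arbitrary, $H_n(t)\to\Phi(t)$ almost surely. Together with (\ref{tail}), this proves
$$B\cR_n^{\rm ind}=E_X\int_{-\sqrt n}^{\sqrt n}H_n(1-H_n)\,\omega\,dt\longrightarrow\sum_{k\ge1}\beta_k .$$

In (\ref{block}) we now take
$$\Psi=\Phi(t)+\frac1N\sum_{l=1}^N\sum_{k=1}^rc_k(t)h_k(Z_l),$$
which has degree at most $r$. For jointly Gaussian standard variables $Z,Z'$ with correlation $\rho$, one has $Eh_k(Z)h_{k'}(Z')=\rho^kI(k=k')$. The convergence of $(Z_l)$, its moment bounds and (\ref{mismatch}) therefore give
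$$\limsup E(F-\Psi)^2\le\frac1{N^2}\sum_{l,l'}\sum_{k>r}c_k^2(t)\langle u_l,u_{l'}\rangle^k+C\ep^{1/3},$$
with an absolute constant $C$. On $[-A,A]$ apply the reverse Fatou lemma to the left side of (\ref{block}), which is bounded. Outside $[-A,A]$ use (\ref{tail}). This yields
$$\limsup B\,E_v\cR_n\le\frac1N\sum_{l,l'}\sum_{k>r}\beta_k\langle u_l,u_{l'}\rangle^k+CN\Big\{A(\ep^{1/3}+\eta)+\frac1A\Big\},$$
where $C$ depends only on $\sup\omega$. Choose $A$ large, and then $\ep$ and $\eta$ small. With $N=1$ this proves (b) and (c). Choosing $u_1,\ldots,u_N$ close to the infimum in (\ref{Lambda}) proves (a). $\square$

\subsection*{Proofs of Corollaries \ref{stair} and \ref{super}}
Corollary \ref{stair} follows from Theorems \ref{lower} and \ref{upper}, Corollary \ref{efron} and (\ref{explicit}). For its last assertion, $\tau_{r+1}/\tau_r=(2r+1)/(2r+2)$ shows that $\sqrt r\,\tau_r$ increases. Hence $\tau_{j+1}/\tau_{2j+1}\le\{(2j+1)/(j+1)\}^{1/2}<\sqrt2$.

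If $\log B/\log n\to\infty$, Theorem \ref{upper}(c) applies for every $j$, and so $B\cR_n^{\rm opt}\to0$. Otherwise $B\le n^j$ along a subsequence, for some $j$. Theorem \ref{lower} and Corollary \ref{efron}, applied along it, give $\limsup B\cR_n^{\rm opt}\ge\Lambda_j>0$. $\square$

\subsection*{Proof of Corollary \ref{sphere}}
Put $n=d+1$ and identify $\mathbb{R}^d$ with the vectors in $\mathbb{R}^n$ whose coordinates add to $0$. Take $X$ normal, $\omega\equiv1$ and $T=T^*$. A unit vector $u$ gives the weights $v_i=1+u_i\ge0$, for which $a=u$ and $T=\sqrt n\langle u,x\rangle$. The vector $x$ of Step 3 is uniform on the sphere. So the distribution function $H_n$ of $T$ does not depend on $u$, and we take it as the target.

Let $\ell_n=E|T|$, so that $\ell_n\to\sqrt{2/\pi}$. Then
$$\int E\{I(T_b\le t)-I(T_{b'}\le t)\}^2dt=E|T_b-T_{b'}|=\ell_n\|u_b-u_{b'}\| .$$
Two independent uniform vectors $u,u'$ produce independent statistics $T,T'$ with law $H_n$. Hence $2\int H_n(1-H_n)\,dt=E|T-T'|=\ell_nI_d$. Expanding the square in (\ref{risk}) gives Stolarsky's identity \cite{Stol} in the form
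\begin{equation}\label{stol}
\cR_n=\frac{\ell_n}2\Big(I_d-\frac1{B^2}\sum_{b,b'}\|u_b-u_{b'}\|\Big).
\end{equation}
It remains to show that $B\inf\cR_n\to\Lambda_j=\tau_{2j+1}/\sqrt\pi$.

A uniform random rotation of a configuration leaves (\ref{stol}) unchanged. It gives each $u_b$ the law of a standard normal vector that has been centered at its coordinate mean and scaled to unit length. For a suitable $D$, moment inequalities give $P(n\sum_iu_{bi}^4>D)=O(n^{-A})$ for every $A$. The rotated design is thus regular, and Theorem \ref{lower} gives the lower bound.

For the upper bound, repeat the proof of Theorem \ref{upper}(a) with $N=1$. In Step 1, couple $\zeta_{i1}$ to a standard normal variable $\vartheta_i$ instead of a standardized Poisson variable. In Step 2, use the unit vector proportional to $(\vartheta_i-\bar\vartheta)_{i\le n}$ instead of the multinomial counts. This vector is uniform, so given the data $T$ has distribution function $H_n$. Moreover $T=W/\sqrt\Theta$ with $W=\sum x_i\vartheta_i$ and $\Theta=n^{-1}\sum(\vartheta_i-\bar\vartheta)^2$. We have $EW^2=1$, $E(W-Z_1)^2\le\ep^2$ and $P(|\Theta-1|>h)\le C_h/n$. These are the only properties of $W$ and $\Theta$ used in Steps 3 and 4. Hence $\limsup B\,E_v\cR_n$ can be made arbitrarily close to $\Lambda_j$. Some realization of the design has risk at most $E_v\cR_n$, which completes the proof. $\square$

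\subsection*{Proof of Theorem \ref{quant}}
Put $h=(\alpha_2-\alpha_1)/3$. Choose an open interval $\mathcal I$ whose closure lies in $(z_{\alpha_1+h},z_{\alpha_2-h})$. For large $n$ we have $H_n(\mathcal I)\subset(\alpha_1+h,\alpha_2-h)$, and the density of $H_n$ is at least some $c>0$ on $\mathcal I$.

We have $\alpha\le\hat H_B(t)$ if and only if $C_\alpha^{(B)}\le t$. So if $\alpha$ lies strictly between $H_n(t)$ and $\hat H_B(t)$, then $H_n(t)$ lies between $\alpha$ and $H_n(C_\alpha^{(B)})$. Integrate $2|H_n(t)-\alpha|$ with respect to $d\alpha\,dH_n(t)$ over the set of such pairs with $t\in\mathcal I$ and $|H_n(t)-\alpha|<h$. The two orders of integration give
\begin{align*}
\int_{\alpha_1}^{\alpha_2}\big(H_n(C^{(B)}_\alpha)-\alpha\big)^2d\alpha
&\ge\int_{\mathcal I}\min\big(h,|\hat H_B-H_n|\big)^2dH_n\\
&\ge c\,h^2\int_{\mathcal I}(\hat H_B-H_n)^2dt .
\end{align*}
Apply Theorem \ref{lower} with $\omega$ the indicator of $\mathcal I$. The last assertion follows on taking $H_n=\Phi$, since $|\Phi(y)-\alpha|\le|y-z_\alpha|$. $\square$

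\end{document}
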